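# A Direct Proof of the Coverage Theorem of Multistage Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Xinjia Chen's theorem on the coverage probability of sequential random intervals, in its full generality. The proof compares the likelihood at the true parameter with the likelihood at a reported endpoint, and it needs no preliminary lemma. The same comparison yields Chen's interval bounds, with two corrections. We also obtain the limiting sample size and coverage of his binomial scheme from a single integral formula, in place of a long sequence of lemmas.

## 1 Introduction

The number of samples needed to estimate a parameter $\theta$ to a given precision usually depends on $\theta$ itself. It is therefore natural to sample in stages and let the data decide when to stop. One must then show that the interval reported at termination covers $\theta$ with the promised probability.

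Chen [2] developed a general framework for this problem. Its main theorem is Theorem 2 of [2], the first theorem of its Section 2.5. It states that a stopping rule built from the tail probabilities of a unimodal-likelihood estimator guarantees coverage. Chen's inclusion principle is an interpretation of this theorem, and his schemes for binomial, Poisson and hypergeometric parameters rest on it. The framework is developed further in [3, 4].

The simplest proof of the theorem known to us is the original one [2, Appendices A.2, A.3 and B]. It follows the classical route to Clopper–Pearson limits [6]. One lemma shows that the distribution function of the estimator is monotone in the parameter. A second shows that this function, evaluated at the estimator and the true parameter, is a valid $p$-value. A chain of inequalities then combines the two. The recent account of Buehler limits in [9, Theorem 1] also passes through the $p$-value lemma.

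This paper makes three simplifications.

**(I)** We prove the main theorem by moving the event of failure directly from the true parameter to a reported endpoint, where the stopping rule already bounds its probability. No $p$-value is formed, and the distribution function is never evaluated at the true parameter. The original proof is not long, so the saving is modest: two lemmas and their combination become one inequality and a passage to the limit.

**(II)** We derive the interval bounds of [2, Theorem 7] from the same comparison.

**(III)** We analyse Chen's binomial scheme without locating its stopping boundaries and without summing exponential bounds over the stages. This is the largest saving.

The tools are classical. Ordering outcomes by a statistic and examining an extreme one is the idea behind Buehler's limits [1, 10], and it also occurs inside the usual proofs of the $p$-value lemma [2, 9]. The pointwise comparison of likelihoods is Chen's. The use of the strong law to find a limiting sample size follows Chow and Robbins [5].

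Section 2 states the general results, Section 3 treats the binomial scheme, and Section 4 concludes. Proofs are in the appendices, and Appendix A is the whole proof of the main theorem.

We write $P_\theta$ for probability under $\theta$ and $\overline X_n$ for the mean of the first $n$ samples. The standard normal distribution function is $\Phi$, and $\overline\Phi=1-\Phi$.

## 2 General Theory

### 2.1 Multistage Sampling and Sequential Random Intervals

Let $X_1,X_2,\dots$ be samples, not necessarily independent, whose law depends on $\theta\in\Theta\subseteq\mathbb R$. A scheme has $s\le\infty$ stages, and its sample sizes $\mathbf n_1\le\mathbf n_2\le\cdots$ are finite stopping times.

The data $(X_1,\dots,X_{\mathbf n_\ell})$ of stage $\ell$ determine an estimator $T_\ell$, limits $L_\ell$ and $U_\ell$ (possibly infinite), and a decision variable $D_\ell\in\{0,1\}$. Sampling ends at the first stage $\mathbf l$ with $D_{\mathbf l}=1$. We write $\mathbf n,T,L,U$ for the values at that stage. The *sequential random interval* is $(L,U)$.

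### 2.2 Unimodal-Likelihood Estimators

For $x=(x_1,\dots,x_m)$, let $f_\theta(x)$ be the joint mass function or density of $X_1,\dots,X_m$. Let $A$ be an event determined by the data up to a finite stopping time. Splitting $A$ according to the value of that time gives

$$P_\theta(A)=\int_A f_\theta\,d\mu. \tag{1}$$

Here $\mu$ is counting or Lebesgue measure on the tuples of each length. Any other dominating measure would serve equally well.

Following [2], we call $T_\ell$ a *unimodal-likelihood estimator* (ULE) if, for every observation $x$, the function $\theta\mapsto f_\theta(x)$ is non-decreasing on $\Theta\cap(-\infty,T_\ell(x)]$ and non-increasing on $\Theta\cap[T_\ell(x),\infty)$. The estimator need not take its values in $\Theta$.

### 2.3 Control of Coverage Probability

For $u\in\Theta$, put

$$F_\ell(z,u)=P_u\{T_\ell\le z\},\qquad G_\ell(z,u)=P_u\{T_\ell\ge z\}.$$

Put $(F_\ell,G_\ell)=(1,0)$ when $u$ is smaller than every point of $\Theta$, and $(F_\ell,G_\ell)=(0,1)$ when $u$ is larger than every point of $\Theta$. A condition on $F_\ell$ or $G_\ell$ includes the requirement that the value is defined. Let $\zeta>0$ and $0<\zeta\delta_\ell<1$.

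**Theorem 1** ([2, Theorem 2]). *Assume the following.*

*(i) Each $T_\ell$ is a ULE.*

*(ii) $L_\ell\le T_\ell\le U_\ell$ for each $\ell$.*

*(iii) Whenever $D_\ell=1$, both $F_\ell(T_\ell,U_\ell)\le\zeta\delta_\ell$ and $G_\ell(T_\ell,L_\ell)\le\zeta\delta_\ell$.*

*(iv) Sampling terminates. For finite $s$, this holds if $D_s=1$.*

*Then, for every $\theta\in\Theta$,*

$$P_\theta\{U\le\theta\}\le\sum_{\ell=1}^sP_\theta\{U_\ell\le\theta,\ D_\ell=1\}\le\zeta\sum_{\ell=1}^s\delta_\ell,$$

$$P_\theta\{L\ge\theta\}\le\sum_{\ell=1}^sP_\theta\{L_\ell\ge\theta,\ D_\ell=1\}\le\zeta\sum_{\ell=1}^s\delta_\ell,$$

*and hence $P_\theta\{L<\theta<U\}\ge1-2\zeta\sum_{\ell=1}^s\delta_\ell$.*

The proof is in Appendix A. The idea is to look, among the outcomes at which a given stage reports too low an upper limit, at the one with the largest estimate. The limit reported there makes every one of these outcomes at least as likely as $\theta$ does. Under that limit, their total probability is at most $\zeta\delta_\ell$ by (iii).

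A largest estimate need not exist, and the proof allows for this. The proof of the $p$-value lemma in [2] takes a maximum that may likewise fail to exist, although the lemma is true.

Because the event of failure is kept through the change of measure, the proof gives slightly more. Applied to $\{U_\ell\le\theta,\ \mathbf l=\ell\}$, it shows that the final coverage bound still holds when $F_\ell$ and $G_\ell$ are replaced by the smaller quantities $P_u\{T_\ell\le z,\ \mathbf l\ge\ell\}$ and $P_u\{T_\ell\ge z,\ \mathbf l\ge\ell\}$. Paths that have already stopped need not be counted again, as in the error spending of Lan and DeMets [8].

The abstract inclusion principle [2, Theorems 3 and 4] needs no simplification. If the reported region contains a region $A_{\mathbf l}$, it can miss $\theta$ only when some $A_\ell$ does.

### 2.4 Interval Bounding

To tune $\zeta$, one must bound the probability of failure over an interval $[a,b]\subseteq\Theta$, where $a<b$. We state the results for upper limits. Those for lower limits follow by reversing signs.

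Let $E$ be an event determined by the data at termination, and let $I$ be the set of values of $U$ in $(a,b)$. Put

$$h(\theta)=P_\theta\{U\le\theta,\ E\},\qquad h^-(\theta)=P_\theta\{U<\theta,\ E\}.$$

**Theorem 2** (cf. [2, Theorem 7]). *Assume that each $T_\ell$ is a ULE, that sampling terminates, and that $T\le U$.*

*(I) Both $h$ and $h^-$ are non-increasing on every open subinterval of $[a,b]$ disjoint from $I$.*

*(II) We have $\sup_{[a,b]}h=\sup_{I\cup\{a,b\}}h$ and $\sup_{[a,b]}h^-\le\sup_{I\cup\{a\}}h$. The latter is an equality if $P_\theta\{U\le t,\ E\}$ is continuous in $\theta$ for each $t$.*

*(III) If $\{U\le b\}\subseteq\{T\le a\}$, then for $\theta\in[a,b]$,*

$$P_b\{U\le a,\ E\}\le h(\theta)\le P_a\{U\le b,\ E\},$$

$$P_b\{U<a,\ E\}\le h^-(\theta)\le P_a\{U<b,\ E\}.$$

*(IV) If $E$ is the sure event and $U$ is a non-decreasing function of $T$, these bounds require neither $T\le U$ nor the inclusion assumed in (III).*

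The proof is in Appendix B. Statement (II) differs from its counterpart in [2] in two ways, and Bernoulli samples show that both changes are needed.

First, [2] equates $\sup_{[a,b]}h^-$ with the maximum of $h$ on $I\cup\{a,b\}$. Take one sample, with $T=X_1$, $U=(1+X_1)/2$, $E$ sure and $[a,b]=[\frac14,\frac12]$. Then $h^-\equiv0$, whereas $h(b)=\frac12$.

Second, [2] asserts that this maximum exists, which can fail when $I$ is infinite. Sample until the first success, and take $T=1/\mathbf n$, $E$ sure and $[a,b]=[\frac14,\frac34]$. Let $U=\frac12-4^{-\mathbf n}$ for $\mathbf n\ge3$, and $U=1$ otherwise. Then $h(a)=0$, $h(b)=\frac1{16}$ and $h(\frac12)=\frac14$. At the points of $I$,

$$h(\tfrac12-4^{-k})=(\tfrac12+4^{-k})^2-(\tfrac12+4^{-k})^k,\qquad k\ge3.$$

These values are below $\frac14$ and tend to $\frac14$.

## 3 Estimation of Binomial Parameters

### 3.1 The Stopping Rule

Let the samples be independent Bernoulli variables with mean $p\in(0,1)$. Fix $0<\varepsilon<\frac12$ and $\alpha=\zeta\delta\in(0,1)$. With $0\ln0=0$, put

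$$d=\sqrt{2\ln(1/\alpha)},\qquad v(z)=z(1-z),\qquad K(z,u)=z\ln\frac zu+(1-z)\ln\frac{1-z}{1-u},$$

$$N(z)=\frac{d^2}{2K(y,y+\varepsilon)},\qquad\text{where } y=\min(z,1-z).$$

Fix a sequence $1=C_0>C_1>\cdots$ tending to $0$. The sample sizes $n_1<\dots<n_s$ are the distinct numbers

$$m_i=\left\lceil\frac{C_id^2}{4\varepsilon^2}\right\rceil\qquad\text{with}\quad C_i\ge\frac{2\varepsilon^2}{-\ln(1-\varepsilon)}.$$

Sampling ends at the first of these sizes $n$ for which $n\ge N(\overline X_n)$, and $T=\overline X_{\mathbf n}$. This is Stopping Rule (ii) of [2, Section 4.1.1].

### 3.2 Coverage and Asymptotic Analysis

Let $j$ be the largest index with $C_j\ge4v(p)$, and put $\kappa=C_j/(4v(p))$. Call $p$ *critical* if $\kappa=1$ and $j>0$. In that case put $\rho=C_{j-1}/C_j-1$ and

$$Q=\Pr\{Z_1<\tfrac23d,\ \ |Z_1+\sqrt\rho\,Z_2|\ge(1+\rho)d\},$$

where $Z_1,Z_2$ are independent standard normal variables.

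**Theorem 3** (cf. [2, Theorems 17 and 21]).

*(I) Sampling terminates, and $P_p\{|T-p|<\varepsilon\}\ge1-2s\alpha$.*

*(II) Suppose $p$ is not critical. As $\varepsilon\to0$, the ratio $\mathbf n/N(p)$ tends to $\kappa$ almost surely and in mean, and*

$$P_p\{|T-p|\ge\varepsilon\}\to2\overline\Phi(d\sqrt\kappa)<2\alpha.$$

*(III) Suppose $p$ is critical. As $\varepsilon\to0$, almost surely every limit point of $\mathbf n/N(p)$ is $1$ or $1+\rho$. Moreover,*

$$\frac{\mathbb E[\mathbf n]}{N(p)}\to1+\rho\,\Phi(\tfrac23d),\qquad P_p\{|T-p|\ge\varepsilon\}\to\overline\Phi(d)+Q<3\alpha,$$

*and $\overline\Phi(d\sqrt{1+\rho})<Q<2\overline\Phi(d\sqrt{1+\rho})$.*

The proof is in Appendix C. Theorem 21 of [2] also expresses the last limit in polar coordinates and compares $N(p)$ with a fixed sample size. Neither calculation involves the stopping rule, and we do not treat them.

## 4 Conclusion

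Chen's coverage theorem follows from one change of measure, from the true parameter to a reported endpoint. The same step gives his interval bounds. For the binomial scheme, one integral formula for $K$ verifies the hypotheses of the theorem and also determines the limiting behaviour.

## Appendix A. Proof of Theorem 1

Fix $\theta$ and $\ell$, and let $B=\{U_\ell\le\theta,\ D_\ell=1\}$. We show that $P_\theta(B)\le\zeta\delta_\ell$, and we may assume that $B$ is nonempty.

Let $z$ and $u$ be the values of $T_\ell$ and $U_\ell$ at any one outcome in $B$. Then $u\in\Theta$, because $u\le\theta$ and $F_\ell(z,u)<1$. On $\{T_\ell\le z\}$ we have $T_\ell\le z\le u\le\theta$ by (ii), so $f_\theta\le f_u$ there by (i). By (1) and (iii),

$$P_\theta(B\cap\{T_\ell\le z\})\ \le\ P_u(B\cap\{T_\ell\le z\})\ \le\ F_\ell(z,u)\ \le\ \zeta\delta_\ell.$$

Let $z$ run through a non-decreasing sequence of values of $T_\ell$ on $B$ that tends to their supremum, taking the sequence constant if the supremum is attained. The events $B\cap\{T_\ell\le z\}$ increase to $B$, so $P_\theta(B)\le\zeta\delta_\ell$.

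By (iv), $\{U\le\theta\}$ is contained in the union of these events $B$ over $\ell$, which gives the first assertion. Replacing $\theta,T_\ell,L_\ell,U_\ell$ by $-\theta,-T_\ell,-U_\ell,-L_\ell$ gives the second. Adding the two gives the third. $\square$

## Appendix B. Proof of Theorem 2

The likelihood of a tuple does not depend on the stopping rule, so $T$ is a ULE for the data at termination. Hence, by (1), for $u\le w$ in $\Theta$ and any event $A$ determined by those data,

$$P_w(A)\le P_u(A)\ \text{ if }A\subseteq\{T\le u\},\qquad P_u(A)\le P_w(A)\ \text{ if }A\subseteq\{T\ge w\}. \tag{2}$$

Put $H(t,\theta)=P_\theta\{U\le t,\ E\}$. Since $T\le U$, (2) gives $H(t,\theta)\le h(t)$ for $a\le t\le\theta\le b$.

**Statement (I).** On such a subinterval $h^-=h$, and for $t<\theta$ in it, $h(\theta)=H(t,\theta)\le h(t)$.

**Statement (II).** Fix $\theta\in[a,b]$, and let $t$ range over the points of $I\cup\{a,b\}$ with $t\le\theta$. The events $\{U\le t\}$ increase with $t$ and have union $\{U\le\theta\}$. Passing to a sequence as in Appendix A gives

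$$h(\theta)=\sup_tH(t,\theta)\le\sup_th(t).$$

For $\theta>a$, restricting to $t<\theta$ gives the bound for $h^-(\theta)$, while $h^-(a)\le h(a)$. Under the continuity assumption, for $a\le t<b$ we have $h^-(\theta)\ge H(t,\theta)\to h(t)$ as $\theta\downarrow t$. This gives equality.

**Statement (III).** We have

$$H(a,b)\le H(a,\theta)\le H(\theta,\theta)\le H(b,\theta)\le H(b,a). \tag{3}$$

The inner inequalities are inclusions of events. The outer ones follow from (2), since the events concerned lie in $\{T\le a\}$. The same argument applies with $U<t$ in place of $U\le t$.

**Statement (IV).** Let $A$ be $\{U\le t\}$ or $\{U<t\}$. There is $c\in[-\infty,\infty]$ with $T\le c$ on $A$ and $T\ge c$ off $A$. By (2), applied to $A$ and to its complement, $P_\theta(A)$ is non-increasing on both $[a,b]\cap[c,\infty]$ and $[a,b]\cap[-\infty,c]$. Either one of these sets is $[a,b]$, or they share the point $c$. So $P_\theta(A)$ is non-increasing on $[a,b]$, and (3) and its strict version hold again. $\square$

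## Appendix C. Proof of Theorem 3

Since $K(z,z)=0$ and $\partial K/\partial u=(u-z)/v(u)$,

$$K(z,z\pm\varepsilon)=\int_0^\varepsilon\frac{t\,dt}{v(z\pm t)}\qquad\text{for } z\in[0,1],\ z\pm\varepsilon\in(0,1). \tag{4}$$

### C.1 Proof of Statement (I)

As $v\le\frac14$, (4) gives $N(z)\le d^2/(4\varepsilon^2)\le m_0=n_s$. So sampling terminates.

For $t\ge0$ we have $|y+t-\frac12|\le|z\pm t-\frac12|$, and hence $v(z\pm t)\le v(y+t)$. By (4), the condition $n\ge N(z)$ therefore implies $e^{-nK(z,u)}\le\alpha$ for each $u=z\pm\varepsilon$ in $(0,1)$.

The Chernoff–Hoeffding inequality [7, Theorem 1] states that $e^{-nK(z,u)}$ bounds $P_u\{\overline X_n\le z\}$ when $z\le u$, and bounds $P_u\{\overline X_n\ge z\}$ when $z\ge u$. This verifies (iii) of Theorem 1 for those limits $\overline X_n\pm\varepsilon$ that lie in $(0,1)$. For the other limits, (iii) holds by convention. The sample mean is a ULE because $p^k(1-p)^{n-k}$ increases up to $k/n$ and decreases afterwards. Theorem 1 now applies.

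### C.2 Proof of Statement (II)

Expanding $1/v(y+t)$ to first order in (4) gives

$$r_\varepsilon(z):=\frac{4\varepsilon^2}{d^2}N(z)=4v(y)+\tfrac83\,\varepsilon\,v'(y)+O(\varepsilon^2), \tag{5}$$

uniformly for $z$ in compact subsets of $(0,1)$. The stopping condition at size $m_i$ is

$$r_\varepsilon(\overline X_{m_i})\le c_i,\qquad\text{where } c_i:=\frac{4\varepsilon^2m_i}{d^2}=C_i+O(\varepsilon^2). \tag{6}$$

Also $m_i/N(p)\to C_i/(4v(p))$ for each fixed $i$. In particular $\mathbf n/N(p)\le m_0/N(p)$ stays bounded as $\varepsilon\to0$.

The first sample size satisfies $n_1\ge d^2/(-2\ln(1-\varepsilon))\to\infty$. By the strong law and (5), almost surely $r_\varepsilon(\overline X_n)\to4v(p)$ uniformly over $n\ge n_1$. Thus, almost surely, the following hold for all small $\varepsilon$.

- Condition (6) fails for every $i>j$, because $c_i\le c_{j+1}\to C_{j+1}<4v(p)$.
- If $p$ is not critical, (6) holds for $i=j$, because either $C_j>4v(p)$ or $j=0$. So $\mathbf n=m_j$.
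- If $p$ is critical, (6) holds for $i=j-1$. So $\mathbf n\in\{m_j,m_{j-1}\}$.

This proves the almost sure assertions of both (II) and (III). In the non-critical case, convergence in mean follows by bounded convergence. The limiting error probability follows from the central limit theorem for $\overline X_{m_j}$, since $P_p\{\mathbf n=m_j\}\to1$ and $\varepsilon\sqrt{m_j/v(p)}\to d\sqrt\kappa$. Finally, $\overline\Phi(d\sqrt\kappa)\le\overline\Phi(d)<e^{-d^2/2}=\alpha$.

### C.3 Proof of Statement (III)

A critical $p$ differs from $\frac12$, since $4v(p)=C_j<1$. By symmetry assume $p<\frac12$. Put

$$Y=\frac d\varepsilon\,(p-\overline X_{m_j}),\qquad Y'=\frac d\varepsilon\,(p-\overline X_{m_{j-1}}).$$

We have $m_j\sim d^2v(p)/\varepsilon^2$ and $m_{j-1}/m_j\to1+\rho$. Apply the central limit theorem to the first $m_j$ samples and to the independent block of the next $m_{j-1}-m_j$. It gives the convergence in distribution

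$$(Y,Y')\ \Longrightarrow\ \Bigl(Z_1,\ \frac{Z_1+\sqrt\rho\,Z_2}{1+\rho}\Bigr).$$

Since $C_j=4v(p)$, (5) gives

$$r_\varepsilon(\overline X_{m_j})-c_j=4v'(p)\,\varepsilon\,\bigl(\tfrac23-Y/d\bigr)+O_P(\varepsilon^2).$$

Here $v'(p)>0$ and $Z_1$ has no atoms. So the events $\{\mathbf n=m_j\}$ and $\{\mathbf n=m_{j-1}\}$ agree with $\{Y\ge\frac23d\}$ and $\{Y<\frac23d\}$ respectively, up to events of vanishing probability. As $\mathbf n/N(p)$ is bounded, its mean tends to $1+\rho\,\Phi(\frac23d)$. Likewise,

$$P_p\{|T-p|\ge\varepsilon\}=P_p\{Y\ge\tfrac23d,\ |Y|\ge d\}+P_p\{Y<\tfrac23d,\ |Y'|\ge d\}+o(1)\ \to\ \overline\Phi(d)+Q.$$

The event $\{|Z_1+\sqrt\rho\,Z_2|\ge(1+\rho)d\}$ has probability $2\overline\Phi(d\sqrt{1+\rho})$. By symmetry, half of this mass lies in $\{Z_1<0\}$. Each of $\{0<Z_1<\frac23d\}$ and $\{Z_1>\frac23d\}$ carries a positive part of the rest. This proves the bounds on $Q$, and hence $\overline\Phi(d)+Q<3\overline\Phi(d)<3\alpha$. $\square$
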